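# Delete One at a Time: A Short Proof of Convergence for Stochastic TMLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Targeted Minimum Loss-based Estimation (STMLE) fits each fluctuation of TMLE on a random mini-batch. Li, Wang and Gan proved that its time-averaged expected optimality gap is asymptotically below an explicit radius, for batches drawn with or without replacement. We give a short, self-contained proof of both bounds under the same hypotheses, with smaller constants and for every finite horizon. The main simplification concerns sampling without replacement. We form the batch by deleting observations one at a time, and a two-point calculation replaces each deletion by a Gaussian linear function. This part of the proof uses no concentration inequality, covering number, chaining or reduction to independent sampling. It lowers the leading constant from about $82.5$ to $\sqrt\pi$ and removes the other term of the bound.

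## 1 Introduction

Targeted Minimum Loss-based Estimation (TMLE) [1] debiases a plug-in estimator by repeatedly minimizing an empirical loss along a $d$-dimensional submodel through the current fit. Every such step visits all $n$ observations. Li, Wang and Gan [2] proposed STMLE, which uses a fresh batch of $B$ observations at each step. Their main result [2, Theorem 3.1] bounds the long-run average of the expected optimality gap. The bound has order $\sqrt{d\log B/B}$ with replacement. Without replacement it has order $\sqrt{\rho_{B,n}d/B}$, where the finite-population factor $\rho_{B,n}$ vanishes at $B=n$.

The proof in [2] occupies about twelve pages, and most of it is empirical process theory. We show that very little of that theory is needed.

**Technical Challenges.** The difficult half is the bound without replacement. It contains no logarithm, whereas the usual argument with a single net produces one. It vanishes at $B=n$, which a plain comparison with $B$ independent draws does not detect. Finally, the losses are only Lipschitz, so neither convexity nor smoothness is available.

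**Our Contributions.** We handle all three points with one inequality, Lemma 3.3. Inside an expected maximum, it replaces any centered random Lipschitz function by a Gaussian linear function. Deleting a random observation changes the average loss by just such a centered function. After $n-B$ replacements only a linear function remains, and Cauchy–Schwarz bounds its maximum. The finite-population factor comes from the sum $\sum_{m=B}^{n-1}m^{-2}$.

The descent step and the bound with replacement follow the standard pattern already used in [2]. We shorten them by working with one-sided deviations and expectations throughout. Every ingredient is proved below.

**Table 1:** Ingredients of four routes to the bound without replacement.

| Route | Treatment of the sampling | Treatment of the maximum |
|---|---|---|
| Li, Wang and Gan [2] | Variance formula; Hoeffding–Serfling inequality | Nets at all scales; chaining; entropy integral |
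| Via [9–11] | Hoeffding–Serfling inequality | Sub-Gaussian comparison theorem |
| Via [3, 7, 8] | Complementary batch if $B>n/2$; convex-order reduction to i.i.d. draws | Symmetrization; vector contraction |
| **This paper** | Update formula for an average | Lemma 3.3 |

### 1.1 Related Work

The closest argument to ours is Maurer's proof of the vector-contraction inequality [3], which extends a method of Meir and Zhang [4]. Maurer replaces independent terms of the form (random sign) × (fixed Lipschitz function) one at a time, writing a Euclidean distance as a Gaussian or Rademacher first moment. We take both ideas from that work, and Lemma 3.3 could be deduced from his one-step lemma by symmetrization. Our direct proof pairs a maximizer with an independent copy of itself, a decoupling familiar from information-theoretic generalization bounds [5]. It requires only that the term be centered, so it applies directly to dependent increments. The increments we use form the classical reverse martingale of sample means, from which Bardenet and Maillard [6] derived their refinement of the Hoeffding–Serfling inequality.

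We know of no written proof of the theorem besides [2], but two other routes to its harder half can be assembled from the literature (Table 1). One uses Hoeffding's reduction to independent sampling [7], after which symmetrization and contraction become available, as Tolstikhin, Blanchard and Kloft point out [8]. The other replaces chaining by the sub-Gaussian comparison theorem, versions of which have recently received short proofs [9, 10] and explicit constants [11]. That theorem is much more general than our lemma. We can avoid it because our increments are Lipschitz for every outcome. The simplification offered here is the direct proof of Lemma 3.3 and its application to deletions.

## 2 STMLE Revisited

This section recalls the setting of [2].

**Setup and Notation.** The observations $O_1,\dots,O_n$ are fixed, and $\|\cdot\|$ is the Euclidean norm. The fit $\mathbf Q_k$ at iteration $k$ lies on a submodel $\{\mathbf Q_k(\epsilon\mid\mathbf G):\epsilon\in\mathcal E\}$, where $\mathbf 0\in\mathcal E\subset\mathbb R^d$ and $\mathbf Q_k(\mathbf 0\mid\mathbf G)=\mathbf Q_k$. For a loss $\mathcal L$ and a batch $\mathcal B^k$, put

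$$
\ell_{k,i}(\epsilon)=\mathcal L\big(\mathbf Q_k(\epsilon\mid\mathbf G)\big)(O_i),\qquad
F_k=\frac1n\sum_{i=1}^n\ell_{k,i},\qquad
\widehat F_k=\frac1B\sum_{i\in\mathcal B^k}\ell_{k,i}.
$$

Maxima and minima of functions are over $\mathcal E$ unless stated otherwise.

**Algorithm Overview.** At iteration $k$, STMLE draws $\mathcal B^k$ independently of the past. *With replacement*, the batch consists of $B$ independent uniform indices, counted with multiplicity. *Without replacement*, it is a uniform $B$-element subset of $\{1,\dots,n\}$. The update is

$$
\epsilon_k\in\arg\min\widehat F_k,\qquad \mathbf Q_{k+1}=\mathbf Q_k(\epsilon_k\mid\mathbf G).
$$

In particular, $F_{k+1}(\mathbf 0)=F_k(\epsilon_k)$. Ties are broken deterministically, so each iterate takes finitely many values and measurability is automatic.

**Regularity Conditions.** We use the following parts of Assumptions 2.3–2.5 of [2], where $M$, $R$ and $L$ are denoted $L_{\max}$, $R_{\mathcal E}$ and $L_\epsilon$.

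**Assumption 2.1** (Boundedness). $|\ell_{k,i}|\le M$ on $\mathcal E$ for all $k,i$.

**Assumption 2.2** (Compactness). $\mathcal E$ is compact and has diameter $R$.

**Assumption 2.3** (Lipschitz Losses). Every $\ell_{k,i}$ is $L$-Lipschitz on $\mathcal E$.

We take $M,R,L>0$. Otherwise every loss is constant on $\mathcal E$ and there is nothing to prove.

## 3 Convergence

As in [2], progress is measured by the optimality gap along the current submodel,

$$
\Delta(q^k)=F_k(\mathbf 0)-\min F_k .
$$

**Theorem 3.1** (Finite-Horizon Expected Convergence). *Under Assumptions 2.1–2.3, for every $T\ge1$,*

$$
\frac1T\sum_{k=0}^{T-1}\mathbb E\big[\Delta(q^k)\big]\le\frac{2M}{T}+r,
$$

*where, for sampling with replacement,*

$$
r=\frac{M}{\sqrt B}\left(4+\sqrt{2d\log\Big(1+\frac{RL\sqrt B}{M}\Big)}\right),\tag{1}
$$

*and, for sampling without replacement,*

$$
r=LR\sqrt{\pi d\Big(\frac1B-\frac1n\Big)}.\tag{2}
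$$

The theorem of Li, Wang and Gan follows by letting $T\to\infty$.

**Corollary 3.2** ([2, Theorem 3.1]). *The quantity $\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E[\Delta(q^k)]$ is at most*

$$
\frac{2M}{\sqrt B}\left(3+\sqrt{2\Big(\log2+d\log\Big(1+\frac{RL\sqrt B}{M}\Big)\Big)}\right)\tag{3}
$$

*for sampling with replacement, and at most*

$$
48\Big(\sqrt{\log2}+\frac{\sqrt\pi}{2}\Big)LR\sqrt{\frac{\rho_{B,n}d}{B}}+2M\sqrt{\frac{2\rho_{B,n}}{B}}\tag{4}
$$

*for sampling without replacement. Here $\rho_{B,n}=1-\frac{B-1}{n}$ if $B\le n/2$, and $\rho_{B,n}=(1-\frac Bn)(1+\frac1B)$ otherwise.*

Indeed, (1) is at most (3) term by term. Both expressions for $\rho_{B,n}$ are at least $1-B/n$. Hence (2) is at most $\sqrt\pi\,LR\sqrt{\rho_{B,n}d/B}$, which is at most $1/46$ of the first term of (4).

The bound (2) rests on the following lemma.

**Lemma 3.3** (Gaussian Replacement). *Let $h:\mathcal E\to\mathbb R$ be continuous and let $c>0$. Let $f$ be drawn from a finite family of $c$-Lipschitz functions on $\mathcal E$, with pointwise mean $\bar f=\mathbb Ef$. If $g$ is a standard Gaussian vector in $\mathbb R^d$, then*

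$$
\mathbb E\max\big(h+f-\bar f\big)\le\mathbb E\max\big(h+\sqrt{2\pi}\,c\,\langle g,\cdot\rangle\big).
$$

Because $h$ is arbitrary, it can hold all the other terms of a sum while one term is being replaced.

## 4 An Algorithmic Variant

The doubly stochastic algorithm S²TMLE of [2] also draws a uniform $S$-element set of coordinates at each step, independently of the batch and of the past. It minimizes $\widehat F_k$ over the points of $\mathcal E$ supported on those coordinates. As in [2], assume that $\mathcal E$ is closed under setting coordinates to zero and that batches are drawn with replacement. Changing one comparison point in our proof gives the following bound, which implies [2, Theorem 4.4].

**Corollary 4.1** (Coordinate Subsampling). *For S²TMLE and every $T\ge1$,*

$$
\frac1T\sum_{k=0}^{T-1}\mathbb E\big[\Delta(q^k)\big]\le\frac{2M}T+\frac{2LR}{\sqrt B}+LR\sqrt{1-\frac Sd}+M\sqrt{\frac{2d\log(1+2\sqrt B)}{B}}.
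$$

## 5 Conclusion & Future Work

The convergence theorem for STMLE reduces to a bound on one expected maximum. One net gives that bound with replacement, and one two-point inequality gives it without replacement. Like the original theorem, our result concerns the time-averaged gap. It would be useful to find conditions under which an equally short argument controls the last iterate.

# Appendix

Appendix A proves Theorem 3.1, Appendix B proves Lemma 3.3, and Appendix C treats the variant.

## A Proof of Theorem 3.1

Fix $k$, condition on the earlier batches, and drop $k$ from $\ell_{k,i}$, $F_k$ and $\widehat F_k$. The functions $\ell_i$ and $F$ are now deterministic. Put $Z=F-\widehat F$. We show below that, under either sampling scheme,

$$
\mathbb E\max Z\le r.\tag{5}
$$

This suffices. Let $x^\star$ minimize $F$. Since $\epsilon_k$ minimizes $\widehat F$,

$$
F_{k+1}(\mathbf 0)=F(\epsilon_k)=\widehat F(\epsilon_k)+Z(\epsilon_k)\le\widehat F(x^\star)+\max Z.\tag{6}
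$$

The conditional mean of $\widehat F(x^\star)$ is $F(x^\star)=F_k(\mathbf 0)-\Delta(q^k)$. Using (5) and then averaging over the earlier batches, we obtain

$$
\mathbb E\big[\Delta(q^k)\big]\le\mathbb E F_k(\mathbf 0)-\mathbb EF_{k+1}(\mathbf 0)+r .
$$

Sum over $k<T$, use $F_0(\mathbf 0)-F_T(\mathbf 0)\le2M$, and divide by $T$. It remains to prove (5).

### A.1 Case I: With Replacement

Let $\eta>0$, and let $\mathcal N\subset\mathcal E$ be a maximal set with pairwise distances greater than $\eta$. The balls of radius $\eta/2$ around its points are disjoint and lie in the ball of radius $R+\eta/2$ around $\mathbf 0$. Comparing volumes gives $|\mathcal N|\le(1+2R/\eta)^d$. By maximality, every point of $\mathcal E$ is within $\eta$ of $\mathcal N$. Since $Z$ is $2L$-Lipschitz, $\max Z\le2L\eta+\max_{\mathcal N}Z$.

For fixed $x$, the variable $Z(x)$ is the average of $B$ independent copies of a centered variable $\xi$ that lies in an interval of length $2M$. Such a variable satisfies $\log\mathbb Ee^{t\xi}\le t^2M^2/2$. (This is Hoeffding's lemma [7]: the left side and its derivative vanish at $0$, and its second derivative is the variance of a law on that interval, hence at most $M^2$.) By Jensen's inequality, for every $\lambda>0$,

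$$
\mathbb E\max_{\mathcal N}Z\le\frac1\lambda\log\sum_{x\in\mathcal N}\mathbb Ee^{\lambda Z(x)}\le\frac{\log|\mathcal N|}{\lambda}+\frac{\lambda M^2}{2B}.
$$

Taking the infimum over $\lambda$ gives

$$
\mathbb E\max Z\le2L\eta+M\sqrt{\frac{2d\log(1+2R/\eta)}{B}}.\tag{7}
$$

With $\eta=2M/(L\sqrt B)$, the right side is (1). ∎

### A.2 Case II: Without Replacement

Let $J_1,\dots,J_n$ be a uniformly random ordering of the indices, and put $A_m=\frac1m\sum_{j\le m}\ell_{J_j}$. Then $A_n=F$, and we may take $\widehat F=A_B$. Deleting $J_{m+1}$ changes the average according to

$$
A_{m+1}-A_m=\frac{\ell_{J_{m+1}}-A_{m+1}}{m}.\tag{8}
$$

Let $g_B,\dots,g_{n-1}$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of the ordering. For $B\le m\le n$, define

$$
G_m=\sqrt{2\pi}\,L\sum_{j=B}^{m-1}\frac{g_j}{j},\qquad u_m=\mathbb E\max\big(F-A_m+\langle G_m,\cdot\rangle\big).
$$

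We claim that $u_m\le u_{m+1}$ for $B\le m<n$. Condition on $G_m$ and on the unordered set $\{J_1,\dots,J_{m+1}\}$. Then $A_{m+1}$ is fixed and $J_{m+1}$ is uniform on that set, so $\ell_{J_{m+1}}$ has mean $A_{m+1}$. Apply Lemma 3.3 with

$$
h=F-A_{m+1}+\langle G_m,\cdot\rangle,\qquad f=\frac{\ell_{J_{m+1}}}m,\qquad c=\frac Lm,\qquad g=g_m .
$$

By (8), the function on the left side of the lemma is $F-A_m+\langle G_m,\cdot\rangle$. The function on the right side is $F-A_{m+1}+\langle G_{m+1},\cdot\rangle$. Removing the conditioning proves the claim.

Since $G_n$ and $-G_n$ have the same law, it follows that

$$
\mathbb E\max Z=u_B\le u_n=\mathbb E\max\langle G_n,\cdot\rangle=\frac12\,\mathbb E\max_{x,y\in\mathcal E}\langle G_n,x-y\rangle\le\frac R2\sqrt{\mathbb E\|G_n\|^2}.
$$

Finally, $j^{-2}\le2\big(\frac1j-\frac1{j+1}\big)$ for $j\ge1$, so

$$
\mathbb E\|G_n\|^2=2\pi L^2d\sum_{j=B}^{n-1}\frac1{j^2}\le4\pi L^2d\Big(\frac1B-\frac1n\Big).
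$$

This proves (5) with the radius (2). ∎

## B Proof of Lemma 3.3

Write $W(x)=\sqrt{2\pi}\,c\,\langle g,x\rangle$. Fix distinct $x,y\in\mathcal E$, and let $V$ be whichever of the two has the larger value of $W$. Each is chosen with probability $1/2$. A standard normal variable has mean absolute value $\sqrt{2/\pi}$, so

$$
\mathbb EW(V)=\tfrac12\,\mathbb E|W(x)-W(y)|=c\|x-y\|.
$$

Evaluating $h+W$ at $V$ therefore gives

$$
\frac{h(x)+h(y)}2+c\|x-y\|\le\mathbb E\max(h+W).\tag{9}
$$

This also holds for $x=y$, because $\mathbb EW(x)=0$.

For each value of $f$, choose a maximizer $X$ of $h+f-\bar f$. Let $Y$ have the same law as $X$ and be independent of $f$. Then $\mathbb Eh(X)=\mathbb Eh(Y)$ and $\mathbb E\bar f(X)=\mathbb E\bar f(Y)=\mathbb Ef(Y)$. Hence

$$
\mathbb E\max(h+f-\bar f)=\mathbb E\left[\frac{h(X)+h(Y)}2+f(X)-f(Y)\right].
$$

Since $f(X)-f(Y)\le c\|X-Y\|$, inequality (9) bounds the bracket by $\mathbb E\max(h+W)$ for every outcome. ∎

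## C Proof of Corollary 4.1

Condition on the past as in Appendix A, and let $P$ be the projection onto the sampled coordinates. The point $Px^\star$ is feasible for the restricted problem, so (6) holds with $Px^\star$ in place of $x^\star$. Each coordinate is dropped with probability $1-S/d$, so $\mathbb E\|x^\star-Px^\star\|^2\le R^2(1-S/d)$. Since $P$ is independent of the batch,

$$
\mathbb E\widehat F(Px^\star)=\mathbb EF(Px^\star)\le F(x^\star)+LR\sqrt{1-S/d}.
$$

Bound $\mathbb E\max Z$ by (7) with $\eta=R/\sqrt B$, and sum over $k$ as in Appendix A. ∎
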